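# Restless Bandits with Individual Penalty Constraints: Uncomputable Limits and Arbitrarily Slow Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how far asymptotic optimality can be pushed for discounted Restless Multi-Armed Bandits (RMABs) in which every arm has its own penalty constraint. Zamir and Hou analyze their Penalty-Optimal Whittle (POW) index policy at the fluid limit, which leaves room for small violations in finite systems. We consider the optimal normalized reward $V_K$ when each arm is replicated $K$ times and every constraint must hold exactly. Without penalty constraints, $V_K$ converges to a computable number at rate $O(K^{-1/2})$. We show that with them, the limit can be any lower semicomputable number in $[0,1]$, such as Chaitin's $\Omega$. On one fixed instance, $V_K$ approaches its limit more slowly than every computable rate. Both statements hold even on instances that meet all the assumptions of Zamir and Hou, and on which the POW index policy approaches the relaxed upper bound with exponentially small violation. We also determine exactly which pairs of numbers in $[0,1]$ occur as the many-arm limit and the fluid value.

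## 1 Introduction

Large scheduling problems are usually analyzed by letting the number of users and the amount of resource grow together. For discounted RMABs, this approach needs no structural assumptions. The optimal reward per arm converges to the value of a linear program, that value can be computed to any precision, and the error with $K$ copies is $O(K^{-1/2})$ [6].

Zamir and Hou [1] add a service requirement for each user, in the form of a budget on an arbitrary discounted penalty. Their guarantee for the POW index policy concerns the steady state of the fluid limit, and their simulations show small violations at finite $K$. The natural next step is a policy that meets every requirement exactly, with a benchmark that it approaches and a bound on the gap.

We show that this step is impossible in the generality of their model. No algorithm approximates the many-arm limit, and even the optimal policy need not approach it at any computable rate. The requirement that causes this is a familiar one: no packet may miss its deadline.

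Our approach is to make a population of identical arms run a computation. The main difficulty is that capacity constraints are linear, so part of the population can take the wrong branch of a test. We give a potential function that rules this out. We then let arms earn a reward in the first slot by taking on a debt that the computation must repay. A fluid population can compute forever. A finite population runs out of precision, so it can borrow only what it repays before stopping.

The contributions are the following.

1. We establish general restrictions on the many-arm limit, and show that slack in the penalty constraints restores the rate $O(K^{-1/2})$ (Section 3).
2. We construct deterministic arms whose feasible schedules must follow a given program (Section 4).
3. We characterize the possible limits and prove that no computable convergence rate exists (Section 5).
4. We extend the lower bounds to rapidly mixing, indexable arms with a trivial fluid problem (Section 6).

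## 2 Related work

Whittle [2] introduced the index policy for RMABs, and Weber and Weiss [3] proved its asymptotic optimality given a global attractor. Later work obtained exponential rates [4] and replaced the attractor condition [5]. For discounted rewards, Zhang and Frazier [6] proved an $O(K^{-1/2})$ gap per arm on every instance. Papadimitriou and Tsitsiklis [7] proved PSPACE-hardness when the arms are listed in the input. These results do not involve individual constraints, and none of them limits the rate at which a fixed instance can converge in the model of [1].

The closest lower bounds come from verification. Akshay et al. [8] study how to keep the state distribution of a Markov decision process inside a polytope. They note that this is at least as hard as the Positivity problem, and they give an example in which safety requires ever finer fractions. We use the same kind of obstruction to stop a finite population. Recent preprints show that termination of linear constraint loops from all initial states is undecidable over the integers [9] (see also [10]) and decidable over the reals [11]. None of these works concerns the limit of finite populations.

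Several of our ingredients have precedents. Encoding counters by negative powers is standard for hybrid systems [13], and Monniaux [14] places the configurations of a machine on a parabola. The form of our characterization follows that of Hochman and Meyerovitch [15] for entropies of shifts of finite type.

## 3 System Model and Problem Formulation

We use the model of [1]. An instance has $N$ arms, an integer capacity $C$, and a discount factor $\beta\in(0,1)$. Arm $n$ has a finite state space $S_n$, a fixed initial state, and a kernel $P_n(s'|s,a)$ for $a\in\{0,1\}$. It has reward $r_n(s,a)\in[-1,1]$, penalty $g_n(s,a)\in[0,1]$, and budget $B_n\ge0$. All data are rational.

The scaled system has $K$ copies of each arm, and we call the copies of arm $n$ *type $n$*. Over all randomized, history-dependent policies, the controller solves

**SYSTEM($K$):**
$$
\begin{aligned}
V_K:=\max\ &\frac1K\,E\sum_{t\ge0}\sum_{m=1}^{KN}\beta^t r_m(s_{m,t},a_{m,t})\\
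\text{s.t. }&E\sum_{t\ge 0}\beta^t g_m(s_{m,t},a_{m,t})\le \frac{B_m}{1-\beta}\quad\forall m,\\
&\sum_m a_{m,t}\le KC\quad\forall t.
\end{aligned}
$$

Every policy must respect the capacity. Its *violation* is the largest amount by which it exceeds a penalty constraint. An instance is *feasible* if SYSTEM(1) is feasible. Running policies side by side then shows that $KV_K$ is superadditive. By Fekete's lemma, the *many-arm limit* exists:
$$V_\infty:=\lim_{K\to\infty}V_K=\sup_K V_K .$$

For the fluid problem, let $z_{n,s,a,t}\ge0$ be the fraction of type-$n$ arms that take action $a$ in state $s$ at time $t$, starting from the initial states.

**Fluid($\varepsilon$):**
$$
\begin{aligned}
F(\varepsilon):=\max\ &\sum_{t,n,s,a}\beta^t r_n(s,a)z_{n,s,a,t}\\
\text{s.t. }&\sum_{t,s,a}\beta^t g_n(s,a)z_{n,s,a,t}\le \frac{B_n}{1-\beta}+\varepsilon\quad\forall n,\\
&\sum_{n,s}z_{n,s,1,t}\le C\quad\forall t,\\
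&\sum_a z_{n,s',a,t+1}=\sum_{s,a}P_n(s'|s,a)z_{n,s,a,t}\quad\forall n,s',t .
\end{aligned}
$$

Let $V^{\rm fl}:=F(0)$. The benchmark $V^{\rm Rel}$ of [1] keeps only the discounted sum of the capacity constraints. Thus $V_\infty\le V^{\rm fl}\le V^{\rm Rel}$.

**Definition 1** (Semicomputability). A real number is *lower (upper) semicomputable* if it is the limit of a computable nondecreasing (nonincreasing) sequence of rationals. A *computable rate* is a computable nonincreasing sequence of rationals $\delta(K)\in(0,1]$ that tends to $0$.

**Theorem 1.** *Every feasible instance has the following properties.*

*(a) $V^{\rm fl}$ is the largest limiting normalized reward of policies whose violation tends to $0$ as $K\to\infty$.*

*(b) $V_\infty$ is lower semicomputable and $V^{\rm fl}$ is upper semicomputable.*

*(c) If Fluid($-\sigma$) is feasible for some $\sigma>0$, then $V^{\rm fl}-V_K=O(K^{-1/2})$.*

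*(d) If transitions are deterministic and the capacity is raised to $KC+\sum_n|S_n|$, then the optimum converges to $V^{\rm fl}$.*

*Proof.* The proof uses compactness, flow integrality, and a coupling with independent virtual arms in the spirit of [5]. It is given in Appendix A. ∎

## 4 A New Family of Restless Arms

We first show that arms with deadlines can enforce linear equations between consecutive rounds. We then choose equations that enforce a computation.

### 4.1 Balance Systems

**Definition 2** (Balance system). A *balance system* consists of a finite set $J$ of labels, vectors $\mathrm{in}(j),\mathrm{out}(j)\in\mathbb Q^D$ for $j\in J$, and vectors $e_0,e_1\in\mathbb Q^D$. Extend $\mathrm{in}$ and $\mathrm{out}$ linearly to probability vectors on $J$. A *run* with *admission* $\rho\in[0,1]$ is an infinite sequence of probability vectors $p_0,p_1,\dots$ such that
$$\mathrm{in}(p_0)=\left(1-\tfrac\rho2\right)e_0+\tfrac\rho2e_1,\qquad \mathrm{in}(p_{\tau+1})=\mathrm{out}(p_\tau).$$
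The run is *$K$-integral* if $K\rho$ and all $2Kp_\tau(j)$ are integers.

**Lemma 1.** *From a balance system one can compute an instance with two identical deterministic arms, $C=1$, zero budgets, and $r,g\in\{0,1\}$, such that for every $\beta$:*

- *$V_K$ is the largest admission of a $K$-integral run;*
- *$V^{\rm fl}$ is the largest admission of a run.*

*Proof.* Scale all vectors by a common factor to make them integral, and write $J=\{0,\dots,|J|-1\}$. Choose an integer $L\ge|J|$ that is at least twice the absolute value of every entry.

In slot $0$, an arm that takes action $a$ earns reward $a$ and stores the vector $w=e_a$. There is no other reward. The remaining slots form rounds, and each round has $1+2D$ frames of $2L$ slots.

- In the first frame the arm counts its activations. If there are $h$, it takes the label $j=\min\{h,|J|-1\}$.
- There is then one frame for each coordinate $i\le D$ and each sign. At its start, the arm receives $L\pm(w-\mathrm{in}(j))_i\in[0,2L]$ packets, all due by the end of the frame.
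- At the end of the round, the arm replaces $w$ by $\mathrm{out}(j)$.

An activation sends one packet if any is waiting. A state is *urgent* if the number of waiting packets equals the number of slots left in the frame, including the current one. A passive arm in an urgent state drops one packet and incurs penalty $1$. There is no other penalty. The arm has finitely many states.

*From schedules to runs.* Consider a random trajectory of one arm that never drops a packet and is active with probability at most $1/2$ in each slot. Its expected number of activations per frame is at most $L$. The two frames for coordinate $i$ therefore give $E(w-\mathrm{in}(j))_i=0$. So the laws of its labels form a run with $\rho=2\Pr(a_0=1)$.

A solution of Fluid(0), averaged over the two types, gives the marginals of such a trajectory, and its reward is $\rho$. A feasible policy for SYSTEM($K$) almost surely drops nothing. Hence it has a sample path with no drops and at least its expected reward. Choosing one of the $2K$ arms of that path uniformly gives a $K$-integral run.

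*From runs to schedules.* Given a run, activate in slot $0$ with probability $\rho/2$, and draw the labels independently from $p_0,p_1,\dots$. In a frame that requires $h$ activations, use a uniformly random set of $h$ slots. Since $Eh\le L$, each slot is used with probability at most $1/2$. This is feasible for Fluid(0).

Given a $K$-integral run, activate $K\rho$ arms in slot $0$, and give label $j$ to $2Kp_\tau(j)$ arms in round $\tau$. In each frame, every arm needs at most $2L$ activations, and the total is at most $2KL$. Assign consecutive slots modulo $2L$ to one arm after another, as in McNaughton's rule [16]. No arm gets a slot twice, and no slot is used more than $K$ times. ∎

After slot $0$, the controller of this instance only has to avoid certain edges of a finite graph. So $V_K$ is also attained by a deterministic stationary policy, the class used in [1].

### 4.2 A Program That Repays a Debt

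Fix computable sequences
$$0=\alpha_0\le\alpha_1\le\cdots\to\alpha,\qquad 1\ge\omega_1\ge\omega_2\ge\cdots\to\omega,\qquad \alpha\le\omega, \tag{1}$$
of rationals whose denominators are powers of $3$.

A *program* has a finite set $Q$ of locations, counters $x_1,\dots,x_k\in\{0,1,\dots\}$, and a real register $d$. Each location $q$ tests one counter $c(q)$. If that counter is zero, the *zero instruction* of $q$ is executed. Otherwise its *positive instruction* is executed, which decrements the counter. Each instruction also increments a specified set of counters other than $c(q)$, and jumps to a specified location.

A zero instruction may be *marked* with a sign. It then adds $\pm3^{-x_k}$ to $d$ before making its increments. The register never affects the control flow.

We require that **every positive instruction jumps to a location that tests the same counter**. An execution then splits into *countdowns*. A countdown from $x\ge0$ consists of $x$ positive instructions and one zero instruction, all testing the same counter.

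This requirement loses no computing power. Keep a spare counter, other than counters $1$ and $k$, at zero. An unconditional step is a zero instruction that tests the spare, and the unused positive instruction there is a self-loop. To test and decrement a positive counter, decrement it once, move the remainder to the spare, and move it back. Thus programs effectively simulate counter machines, which compute all computable functions [12].

We can therefore build a program that runs forever in stages, as follows. It has a location $q_0$ that tests the spare and a location $q_{\rm go}$ that tests counter $1$. The zero instruction $\iota$ of $q_0$ changes nothing and jumps to $q_{\rm go}$. The program starts at $q_0$ with all counters zero, and stage $0$ consists of $\iota$ alone. Stage $i\ge1$ starts at $q_{\rm go}$ with counters $(i-1,0,\dots,0)$ and has four steps.

1. Move counter $1$ to the spare and back, using no marked instruction.
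2. Add $\alpha_{i-1}+1-\omega_i$ to $d$ by positively marked instructions.
3. Subtract $\alpha_i+1-\omega_i$ from $d$ by negatively marked instructions.
4. Set the counters to $(i,0,\dots,0)$ and execute $\iota$, which is used nowhere else.

We call this the *reference execution*. If the register starts at $\rho$, then in stage $i$ it rises from $\rho-\alpha_{i-1}$ to $\rho+1-\omega_i$ and falls to $\rho-\alpha_i$.

Finally, we add an option to quit. A second zero instruction $\iota'$ at $q_0$ changes nothing and jumps to a new location $q_{\rm quit}$, which tests counter $1$. The positive instruction of $q_{\rm quit}$ only decrements and loops. Its zero instruction, *exit*, has no successor.

### 4.3 Forcing the Population to Follow the Program

Let $Y=[0,1]^{2k+1}$, with coordinates $(u_1,v_1,\dots,u_k,v_k,d)$. The *code* of a counter value $x$ is $(u,v)=(3^{-x},9^{-x})$. An instruction $I$ that tests counter $c$ is given a box $Y_I\subseteq Y$:

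- for a positive instruction, $u_c\le 1/3$ and $v_c\le1/9$;
- for a zero instruction, $u_c=v_c=1$;
- for exit, additionally $d=0$.

It is also given a linear map $A_I$. This map multiplies the pair $(u,v)$ of a decremented counter by $(3,9)$, and that of an incremented counter by $(1/3,1/9)$. If $I$ is marked, it adds $\pm u_k$ to $d$. On $Y_I$, the map keeps all counter coordinates in $[0,1]$.

Let $[q,y]$ be the vector with one block per location, equal to $(1,y)$ in block $q$ and zero elsewhere. We call the first coordinate of a block its *mass*. For each instruction $I$ from $q$ to $q'$ and each vertex $y$ of $Y_I$, create a label with
$$\mathrm{in}(I,y)=[q,y],\qquad \mathrm{out}(I,y)=[q',A_Iy].$$
For exit, set $\mathrm{out}=0$. Add an *idle* label with $\mathrm{in}=\mathrm{out}=0$, and let $e_a=[q_0,(1,\dots,1,2a)]$.

For a run, write $X_\tau=\mathrm{in}(p_\tau)$. Then $X_0=[q_0,(1,\dots,1,\rho)]$, so the register starts at the admission.

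The balance equations constrain only averages. In a single round, they may allow some arms to declare a positive counter to be zero. The next lemma shows that such a choice cannot be continued to a run.

**Lemma 2.** *Suppose that all mass of $X_\tau$ lies at locations that test counter $c$. Suppose also that, summed over blocks, the mass, $u_c$ and $v_c$ coordinates are $m$, $m3^{-x}$ and $m9^{-x}$ for an integer $x\ge0$. Then, apart from the idle label, $p_\tau,\dots,p_{\tau+x-1}$ use only positive instructions testing $c$, and $p_{\tau+x}$ uses only zero instructions testing $c$.*

*Proof.* For $l\ge0$, define a linear functional by
$$
\varphi_l([q,y])=\begin{cases}1-2\cdot3^l u_c+9^l v_c,& c(q)=c,\\ 1+9^l,& c(q)\ne c.\end{cases}
$$
We claim that for $l\ge1$, every label $j$ satisfies
$$\varphi_{l-1}(\mathrm{out}(j))\le\varphi_l(\mathrm{in}(j)).\tag{2}$$
Equality holds for the idle label. It also holds for a positive instruction testing $c$, because its successor tests $c$ and $(u_c,v_c)$ becomes $(3u_c,9v_c)$. For every other label the inequality is strict:
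$$\varphi_l(\mathrm{in}(j))\ge(3^l-1)^2\ge4\cdot9^{l-1}>1+9^{l-1}\ge\varphi_{l-1}(\mathrm{out}(j)).$$

Next, $\varphi_0(\mathrm{in}(j))$ is $0$ for the idle label and for zero instructions testing $c$. It is at least $1/3$ for all other labels. Averaging (2) along the run gives
$$0=\varphi_x(X_\tau)\ge\varphi_{x-1}(X_{\tau+1})\ge\cdots\ge\varphi_0(X_{\tau+x})\ge0 .$$
All of these are equalities, so no label that makes one of them strict is used. ∎

**Lemma 3.** *Let $\ell(K)=\lfloor\log_9(18K)\rfloor$.*

*(a) Every run has $\rho\le\omega$, and some run has $\rho=\omega$.*

*(b) Every $K$-integral run has $\rho\le\alpha_{\ell(K)}$. For each $i$ there is, for some $K$, a $K$-integral run with $\rho=\alpha_i$. For $i=0$ one can take $K=1$.*

*Proof.* Match round $\tau$ with step $\tau$ of the reference execution. Call $X_\tau$ *exact with mass $m$* if it is supported on the block of the reference location, has mass $m$, and has counter coordinates equal to $m$ times the codes of the reference counters.

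*Structure of a run.* We show by induction that there are masses $1=m_0\ge m_1\ge\cdots\ge 0$ with the following property. In stage $0$, and in stage $i\ge1$ after its first countdown, $X_\tau$ is exact with mass $m_i$. In those rounds only the reference instruction is used, except that $\iota'$ may accompany $\iota$.

The vector $X_0$ is exact with mass $1$. If $X_\tau$ is exact at the start of a countdown, Lemma 2 forces all mass through that countdown. Each $A_I$ is linear and maps codes to the correct codes. So exactness is preserved up to and including the last round of the stage.

In the last round of stage $i-1$, let $m_i$ be the mass that uses $\iota$. The rest uses $\iota'$. Every counter other than counter $1$ is zero, so its coordinates average to their maximum value $1$. They therefore equal $1$ on every non-idle label used, and are correct in block $q_{\rm go}$.

The coordinates of counter $1$ might be divided unevenly between $q_{\rm go}$ and $q_{\rm quit}$. However, both locations test counter $1$ and the totals are correct, so Lemma 2 applies with $x=i-1$. The mass at $q_{\rm quit}$ loops $i-1$ times and exits. The mass at $q_{\rm go}$ follows the reference countdown, which updates its other counters correctly and ends with $u_1=v_1=1$. The next vector is thus exact with mass $m_i$, which completes the induction.

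*Upper bounds.* Let $R_\tau$ be the sum of the $d$ coordinates of $X_\tau$. Since $X_\tau=\mathrm{in}(p_\tau)$, it lies between $0$ and the total mass. Exit requires $d=0$, so only marked instructions change $R_\tau$. At the end of stage $i$,
$$R_\tau=\rho-\sum_{l=1}^{i}m_l(\alpha_l-\alpha_{l-1}).\tag{3}$$
Step 2 of stage $i$ adds $m_i(\alpha_{i-1}+1-\omega_i)$, and the result is at most $m_i$. Hence
$$\rho\le\sum_{l=1}^{i-1}m_l(\alpha_l-\alpha_{l-1})+m_i(\omega_i-\alpha_{i-1})\le\omega_i .$$
This gives $\rho\le\omega$.

Now suppose the run is $K$-integral. All entries of $\mathrm{in}(j)$ are multiples of $1/9$, so $18KX_\tau$ is integral. In the last round of stage $i$, the $v_1$ coordinate of block $q_0$ is $m_i9^{-i}$. Thus $m_i>0$ implies $9^i\le18K$, and so $m_{\ell(K)+1}=0$. Applying (3) with $i=\ell(K)+1$, where $R_\tau=0$, gives $\rho\le\alpha_{\ell(K)}$.

*Constructions.* Any execution that keeps its register in $[0,1]$, and exits only with $d=0$, defines a run. At each step, write its coded configuration as a convex combination of the vertices of $Y_I$. After exit, use the idle label.

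For $\rho=\omega$, use the reference execution. In stage $i$ the register stays in $[\omega-\alpha_i,\ \omega+1-\omega_i]\subseteq[0,1]$.

For $\rho=\alpha_i$, the register likewise stays in $[0,1]$ through stage $i$, and it ends that stage at $0$. Use $\iota'$, count down, and exit. Only finitely many rounds are not idle, and their weights can be chosen rational. So the run is $K$-integral for some $K$. For $i=0$, every configuration is itself a vertex, so $K=1$ works. ∎

## 5 The Many-Arm Limit and Its Rate of Convergence

Lemmas 1 and 3 turn the sequences in (1), effectively, into a feasible instance with
$$V_\infty=\alpha,\qquad V^{\rm fl}=\omega,\qquad V_K\le\alpha_{\ell(K)}\le\alpha_K. \tag{4}$$
This lets us determine all possible limits.

**Theorem 2.** *Let $0\le\alpha\le\omega\le1$. There is a feasible instance with $V_\infty=\alpha$ and $V^{\rm fl}=\omega$ if and only if $\alpha$ is lower semicomputable and $\omega$ is upper semicomputable. The instance can be taken to have two identical deterministic arms, $C=1$, and any given discount factor.*

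*Proof.* Necessity is Theorem 1(b). For sufficiency, clip the monotone approximations of $\alpha$ and $\omega$ to $[0,1]$. Round their $i$th terms down and up, respectively, to multiples of $3^{-i}$, and set $\alpha_0=0$. The resulting sequences satisfy (1), so (4) applies. ∎

In particular, the many-arm limit can equal Chaitin's halting probability $\Omega$ [18].

**Theorem 3.** *The following hold among feasible instances with $V^{\rm fl}=1$.*

*(a) For every computable rate $\delta$, some instance has $V_\infty=1$ and $1-V_K\ge\delta(K)$ for all $K$.*

*(b) There is a single instance such that, for every computable rate $\delta$,*
$$V_\infty-V_K\ge\delta(K)\quad\text{for all sufficiently large }K.$$

*(c) No algorithm distinguishes $V_\infty=0$ from $V_\infty=1$.*

*Proof.* Take $\omega_i=1$ and $\alpha_0=0$, and apply (4).

(a) Let $\alpha_i$ be $1-\delta(i)$ rounded down to a multiple of $3^{-i}$.

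(b) Enumerate the Turing machines. Let $\alpha_i$ be the sum of $3^{-e-n}$ over all $1\le e,n\le i$ such that machine $e$ halts on input $n$ within $i$ steps. Then $\alpha\le1/4$.

Given $\delta$, let $e$ be a machine that, on input $n$, scans $i=1,2,\dots$ until $\delta(i)\le9^{-n-1}$. For large $K$, there is $n\ge e$ with $9^{-n-1}<\delta(K)\le9^{-n}$. Machine $e$ halts on this input, but only after more than $K$ steps. Therefore
$$V_\infty-V_K\ge\alpha-\alpha_K\ge3^{-e-n}\ge9^{-n}\ge\delta(K).$$

(c) Given a Turing machine, let $\alpha_i$ for $i\geq 1$ be $1$ if it halts within $i$ steps, and $0$ otherwise. Then $V_\infty$ is $1$ if it halts and $0$ if it does not. ∎

Since $V_K$ is the optimum over all policies, Theorem 3 applies to every scheduling rule, whatever its information or running time.

## 6 Lower Bounds Where the POW Index Policy Is Asymptotically Optimal

One might hope that the assumptions of [1] exclude these examples. We now show that they do not. We first recall the relevant definitions.

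Let $L_n(\lambda,\mu)$ be the optimal discounted value of a single arm $n$ with reward $r_n-\lambda a-\mu(g_n-B_n)$, from its initial state. Let $\mu_n^*(\lambda)$ be its least minimizer over $\mu\ge0$.

**Definition 3** (POW index [1]). The index $I_n(s)$ is the supremum of those $\lambda$ for which activation is optimal in state $s$ under $(\lambda,\mu_n^*(\lambda))$, with ties counted as activation. The arm is *indexable* if activation is optimal in $s$ for every real $\lambda\le I_n(s)$. The POW index policy activates the $KC$ arms of highest index.

A *global attractor* of a policy is a distribution to which its fluid dynamics converge from every initial distribution. A distribution $y$ has a *strict index separator* $\lambda>0$ if $\sum_{n,s:I_n(s)>\lambda}y_{n,s}=C$. Theorem 1 of [1] makes three assumptions:

- The optimal relaxed policy exists, and both it and the POW index policy have global attractors.
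- The attractor of the POW index policy has a strict index separator.
- At that separator, the constrained single-arm problems and their duals are feasible with finite values.

Take an instance from Section 5, and call its states *live*. After each slot, a live arm makes its usual transition with probability $1/4$, independently of everything else. Otherwise it moves to a state *leaving*, and one slot later to an absorbing state *done*. These two states carry no penalty. Type $1$ earns $a$ in slot $0$, earns $a-1$ in state done, and earns nothing elsewhere. Type $2$ earns nothing. We mark the values of this new instance with a tilde.

**Theorem 4.** *The new instance is feasible and has the following properties, where $\eta_K=1/((1-\beta)\sqrt{2K})$.*

*(a) Both arms are indexable, and all assumptions of Theorem 1 of [1] hold.*

*(b) $\tilde V^{\rm fl}=\tilde V^{\rm Rel}=1$. The POW index policy has normalized reward at least $1-\eta_K$ and violation at most $e^{-K/4}/(1-\beta)$.*

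*(c) $V_K-\eta_K\le\tilde V_K\le V_K$ for all $K$.*

*Consequently, $\tilde V_\infty$ can be any lower semicomputable number in $[0,1]$, and all parts of Theorem 3 hold for instances satisfying (a) and (b).*

*Proof.* Most arms leave quickly, so the fluid system can serve all live arms. An exactly feasible policy, however, must also handle the event that no arm has left, which has positive probability over every finite horizon. Appendix B gives the details and computes the indices. ∎

On these instances, the POW index policy is asymptotically optimal in the sense of [1], and the fluid problem has an explicit solution. Reducing its exponentially small violation to zero can change the optimal limit from $1$ to an uncomputable number.

## 7 Conclusion

We characterized the many-arm limits of discounted RMABs with individual penalty constraints. When the constraints are enforced exactly, there is in general neither a computable limit nor a computable convergence rate. Indexability, global attractors, and a strict index separator do not change this.

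Our instances have zero budgets and are critically loaded while all arms are live. Some such tightness is necessary, since slack in the penalty constraints restores the rate $O(K^{-1/2})$. For our deterministic instances, a constant amount of extra capacity moves the limit from $\alpha$ to $\omega$, which may itself be uncomputable. We leave open whether spare capacity proportional to $K$ restores computability for general random arms with zero budgets, and how few states the lower bounds need.

## A Proof of Theorem 1

Averaging state-action probabilities within each type turns a policy with violation at most $\varepsilon$ into a solution of Fluid($\varepsilon$) with the same normalized reward.

Conversely, let $z$ be feasible for Fluid($\varepsilon$). Give each arm an independent virtual copy that follows the Markov policy defined by $z$. A real arm is coupled to its copy until it is *abandoned*, after which it stays passive. Whenever more than $KC$ remaining arms request activation, abandon the excess, chosen uniformly among them.

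The number $Z_t$ of virtual activations is a sum of $KN$ independent indicators with mean at most $KC$. Hence $E(Z_t-KC)^+\le\sqrt{KN}/2$, and the expected number of arms abandoned by time $t$ is at most $(t+1)\sqrt{KN}/2$. Set
$$\varepsilon_K=\frac{\sqrt{N/K}}{2(1-\beta)^2}.$$
By symmetry within types, each discounted penalty exceeds its value under $z$ by at most $\varepsilon_K$. The normalized reward falls by at most $2\varepsilon_K$.

**Part (a).** The variables $z$ lie in a compact product of intervals, on which the objective and all constraints are continuous. So $F(\varepsilon)\downarrow F(0)$ as $\varepsilon\downarrow0$. The two conversions above now give the claim.

**Part (b).** SYSTEM($K$) is a finite constrained discounted Markov decision process. Its value equals that of its occupation-measure linear program [17], so $V_K$ is a rational computable from $K$. Thus $\sup_KV_K$ is lower semicomputable.

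Let $F_T$ be the value of Fluid(0) truncated to $t<T$, plus $N\beta^T/(1-\beta)$. It is a computable rational, and $F_T\ge F(0)$ because $g\ge0$. Extend the truncated optimal solutions by passive actions. Every limit point is feasible for Fluid(0), so $F_T\to F(0)$. Thus $F(0)=\inf_TF_T$ is upper semicomputable.

**Part (c).** On $[-\sigma,0]$, the function $F$ is concave and $|F|\le N/(1-\beta)$. When $\varepsilon_K\le\sigma$, apply the coupling to an optimal solution of Fluid($-\varepsilon_K$). The resulting policy is feasible, so
$$V_K\ge F(-\varepsilon_K)-2\varepsilon_K\ge F(0)-\Big(\frac{2N}{\sigma(1-\beta)}+2\Big)\varepsilon_K .$$

**Part (d).** Let $z$ be optimal for Fluid(0). For each type, $Kz$ is a flow of value $K$ in the time-expanded state graph. By flow integrality, its first $T$ layers are an average of integer flows that round every entry up or down. Taking a weak limit as $T\to\infty$ gives a random infinite integer flow of this kind with mean $Kz$.

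Decompose this flow into paths, and assign them uniformly at random to the arms of that type. Each arm has its fluid reward and penalty in expectation. At most $KC+\sum_n|S_n|$ arms are active in any slot. So the optimum with the extra capacity is at least $V^{\rm fl}$. The normalized extra capacity vanishes, so the compactness argument of part (a) gives the reverse inequality in the limit. ∎

## B Proof of Theorem 4

**Part (a).** Departure times do not depend on actions. For $\lambda\le0$, always activating is optimal from every state and incurs no penalty. So $\mu_n^*(\lambda)=0$, and activation is optimal everywhere.

Now let $\lambda>0$. In the states leaving and done, actions affect only the current slot. So done has index $1$ for type $1$, and the other non-live states have index $0$. Decisions in live states form a deterministic problem with discount factor $\gamma=\beta/4$.

In an urgent state both actions have the same successor, so activation is optimal exactly when $\mu\ge\lambda$. For such $\mu$, the value $L_n(\lambda,\mu)$ is therefore the best penalty-free value.

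For $\mu<\lambda$, take an optimal penalty-free action sequence and make it passive throughout one frame that has packets. Such a frame exists, because the two frames of a coordinate have $2L$ packets in total. Each packet of that frame is now dropped at cost $\mu$, no earlier than it was sent at cost $\lambda$. Nothing outside the frame changes, so the value strictly increases. Hence $\mu_n^*(\lambda)=\lambda$.

With $\mu=\lambda$, the cost in a noninitial live state is $\lambda(a+g)$. Optimal actions there do not depend on $\lambda>0$. These states have index $0$ or $+\infty$, and urgent states have index $+\infty$. Their optimal costs in the live problem have the form $\lambda W(s)$, with $0\le W(s)\le1/(1-\gamma)$.

Activation in the initial state therefore raises the cost by $\kappa\lambda$, where $\kappa$ is a constant with $|\kappa-1|\le\gamma/(1-\gamma)\le1/3$. The initial index is $1/\kappa>0$ for type $1$ and $0$ for type $2$. In every state, the set of $\lambda$ for which activation is optimal is a closed lower half-line or all of $\mathbb R$. So both arms are indexable.

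Under every policy and from every initial distribution, all mass converges geometrically to done. At this attractor, the mass with index above $1/2$ is exactly $1=C$, so $1/2$ is a strict index separator. Always activating is feasible for a single arm, so the single-arm linear programs and their duals have finite optima. The relaxed linear program is bounded, and it is feasible by part (b) below.

**Part (b).** The only positive reward is that of type $1$ in slot $0$, so $\tilde V^{\rm Rel}\le1$. For $t\ge1$, let $Z_t$ be the number of live arms plus the number of type-1 arms in state done. It is a sum of $2K$ independent indicators, and
$$EZ_t=K\big(2\cdot4^{-t}+1-4^{-(t-1)}\big)<K.$$
The fluid system can thus activate type $1$ in slot $0$, and afterwards activate every arm counted by $Z_t$. This earns $1$ with no penalty, so $\tilde V^{\rm fl}=\tilde V^{\rm Rel}=1$.

The POW index policy activates all type-1 arms in slot $0$. At time $t\geq 1$, it leaves at most $(Z_t-K)^+$ type-1 arms in state done unserved. Since $E(Z_t-K)^+\le\sqrt{K/2}$, its normalized reward is at least $1-\eta_K$.

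Only live arms have index $+\infty$, so a packet is dropped only when more than $K$ arms are live. This requires more than $K$ of the $2K$ arms to be live at time $1$. By Hoeffding's inequality, that event has probability at most $e^{-K/4}$. The bound on the violation follows.

**Part (c).** Take a feasible policy for the new instance, and run it on the histories in which no arm leaves. This defines a policy for the deterministic instance with the same actions in slot $0$. For every $T$, the event that no arm leaves in the first $T$ slots has positive probability and is independent of the policy's randomness. The budgets are zero, so the derived policy almost surely drops nothing. Its expected number of activations in slot $0$ is therefore at most $KV_K$. This number bounds the expected reward in the new instance, so $\tilde V_K\le V_K$.

Conversely, take an optimal schedule for the deterministic instance. Its arms are identical and at most $K$ are active in slot $0$, so we may assume that these have type $1$. Follow this schedule on the arms that are still live. Give the remaining capacity to type-1 arms in state done. No packet is dropped, and the loss at time $t$ is at most $(Z_t-K)^+$. Hence the new instance is feasible and $\tilde V_K\ge V_K-\eta_K$.

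It follows that $\tilde V_\infty=V_\infty$ and $\tilde V_\infty-\tilde V_K\ge V_\infty-V_K$. Theorems 2 and 3 now give the final claim. ∎
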